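# Symmetry in Place of the Non-Convex Combination: Strong Convergence of Extragradient Methods for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extragradient methods for pseudomonotone equilibrium problems are usually made strongly convergent by an extra step, such as a non-convex combination. We ask when a symmetry of the problem makes this step unnecessary, for solvable Lipschitz-type problems that are weakly upper semicontinuous in the first variable. Our main theorem concerns a damped self-adaptive step size rule and bifunctions that also satisfy a Lipschitz condition on bounded sets and a paramonotonicity condition. A compact group of linear isometries forces strong convergence on all such invariant problems if and only if each of its irreducible representations occurs with finite multiplicity. For the usual undamped rule, and without the two additional conditions, we prove the same criterion for totally disconnected compact groups, and we prove strong convergence for problems that are invariant under relabelling of agents. Oddness, the classical sufficient condition in monotone theory, is not sufficient for either rule. The main proof replaces nonexpansiveness by a comparison of trajectories up to a change of time.

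**Keywords:** equilibrium problem; pseudomonotone bifunction; extragradient method; strong convergence; compact symmetry group

**MSC:** 47J25; 47H05; 47J20; 22C05

## 1. Introduction

Let $\Sigma$ be a nonempty closed convex subset of a real Hilbert space $\Pi$, and let $\mathcal R:\Pi\times\Pi\to\mathbb R$. The *equilibrium problem* [1] is:

$$\text{find } s^*\in\Sigma \text{ such that } \mathcal R(s^*,y)\ge0\quad\text{for all }y\in\Sigma. \tag{1}$$

Its solution set is denoted by $S$.

Korpelevich's extragradient method [2] was carried over to (1) in [3,4]. The second subproblem can be posed on a half-space [5], and the step size can be computed without knowing the Lipschitz-type constants [6]. For pseudomonotone bifunctions these methods converge weakly. To obtain convergence in norm, Wang et al. [7] added a *non-convex combination*, which pulls the iterates towards the origin. Shutaywi et al. [8] combined this device with half-spaces and self-adaptive step sizes. If $r_k$ is the extragradient point computed from $s_k$, their first method sets

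$$s_{k+1}=P_\Sigma\big[\phi_ks_k+(1-\phi_k)r_k-\phi_k\delta_ks_k\big].$$

The authors of [8] motivate their work by the role of symmetry in applications, but their analysis does not use symmetry. This suggests a question: *which symmetries of a pseudomonotone problem give strong convergence with $\phi_k=0$?*

Some hypothesis is needed, since Mann and proximal iterations can fail to converge in norm even for monotone problems [9,10]; see [11] for a recent example involving Cesàro means. The classical positive results assume symmetry under $x\mapsto-x$. They cover gradient flows of even convex functions [12], odd averaged mappings [13], and gradient flows of even quasiconvex functions [14]. Monotone operators invariant under larger groups are studied in [15], and strong convergence results for monotone flows of probability measures are obtained in [16].

For monotone flows there is also a familiar compactness argument. The distance between a trajectory and its image under a symmetry cannot increase, so the trajectory keeps its initial modulus of continuity. For pseudomonotone problems this distance can increase (Example 1), and the argument is unavailable.

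We prove the following results under conditions ($\mathcal R$1)–($\mathcal R$4) of Section 2.

- The method of [8] with $\phi_k=0$ converges strongly if the finite-dimensional fixed subspaces of subgroups of the symmetry group have dense union (Theorem 1).
- For every compact symmetry group with finite multiplicities, a damped version of the method converges strongly whenever it converges weakly. This requires the Lipschitz condition ($\mathcal R$5). Weak convergence holds under the paramonotonicity condition ($\mathcal R$6) (Theorem 2).
- If a compact group has an infinite multiplicity, then both methods fail to converge strongly on some invariant problem satisfying all six conditions (Theorem 3).

Theorem 2 is the main result. It applies, for example, to translation-invariant periodic problems and to rotation-invariant problems on spheres. We know of no earlier criterion of this kind for pseudomonotone problems.

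Its proof uses several older ideas. Comparing two sequences on a grid of index pairs goes back to Crandall and Liggett [17]. Our lattice paths are essentially those that define the discrete Fréchet distance [18], and contraction up to a change of time is known from the stability theory of differential equations [19]. We show that a trajectory which converges only weakly must drift along its group orbit. We then rule out this drift by following auxiliary trajectories started at midpoints.

Section 2 collects definitions and lemmas. Section 3 contains the methods and their analysis. Section 4 gives applications, and Section 5 gives the example mentioned above.

## 2. Preliminaries

We write $P_\Sigma$ for the metric projection, $N_\Sigma$ for the normal cone, and $\Sigma_R=\{x\in\Sigma:\|x\|\le R\}$. **Throughout, we assume $S\ne\emptyset$ and the following four conditions.**

- ($\mathcal R$1) $\mathcal R(x,x)=0$ on $\Sigma$, and $\mathcal R$ is *pseudomonotone* on $\Sigma$: $\mathcal R(x,y)\ge0$ implies $\mathcal R(y,x)\le0$.
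- ($\mathcal R$2) There is $c>0$ such that, for all $x,y,z\in\Pi$,
$$\mathcal R(x,z)\le\mathcal R(x,y)+\mathcal R(y,z)+c\|x-y\|^2+c\|y-z\|^2.$$
- ($\mathcal R$3) $\mathcal R(\cdot,y)$ is sequentially weakly upper semicontinuous on $\Sigma$ for each $y\in\Sigma$.
- ($\mathcal R$4) $\mathcal R(x,\cdot)$ is convex and subdifferentiable on $\Pi$ for each $x\in\Pi$.

These are the conditions of [8], except that ($\mathcal R$3) is weaker than the joint weak continuity assumed there. Two further conditions are used only where stated.

- ($\mathcal R$5) For each $R>0$ there is $L>0$ with $|\mathcal R(x,y)-\mathcal R(x',y)|\le L\|x-x'\|$ for all $x,x',y\in\Sigma_R$.
- ($\mathcal R$6) If $z\in S$, $x\in\Sigma$ and $\mathcal R(x,z)=0$, then $x\in S$.

Condition ($\mathcal R$6) is the paramonotonicity condition customary for methods with vanishing steps [20]. It holds for strictly pseudomonotone bifunctions.

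**Definition 1.** Let $G$ be a group of surjective linear isometries of $\Pi$, with identity $I$. Problem (1) is *$G$-invariant* if $g\Sigma=\Sigma$ and $\mathcal R(gx,gy)=\mathcal R(x,y)$ for all $g\in G$ and $x,y\in\Sigma$. For a subgroup $K$, put $\Pi^K=\{x:gx=x\text{ for all }g\in K\}$.

Invariance implies $gS=S$. Neither the starting point nor an individual solution is assumed to be symmetric.

We give $G$ the strong operator topology. If $G$ is compact, then by the Peter–Weyl theorem $\Pi$ is an orthogonal sum of finite-dimensional irreducible representations [21]. We say that $G$ has *finite multiplicities* if each equivalence class occurs only finitely often in this sum.

**Lemma 1** (Opial's lemma, [22])**.** *Suppose that $\|x_k-z\|$ converges for every $z\in S$ and that every weak sequential cluster point of $\{x_k\}$ lies in $S$. Then $\{x_k\}$ converges weakly to a point of $S$.*

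**Lemma 2** ([23])**.** *Let $\lambda_k,b_k\ge0$ satisfy $\sum\lambda_k=\infty$, $\sum\lambda_kb_k<\infty$ and $|b_{k+1}-b_k|\le C\lambda_k$ for some $C$. Then $b_k\to0$.*

**Lemma 3.** *Let $G$ be compact, and let $V=V^{-1}$ be an open neighborhood of $I$.*

(i) *If $u_k\rightharpoonup0$, then $\sup_{g\in G}|\langle u_k,gx\rangle|\to0$ for every $x\in\Pi$.*

(ii) *The subgroup generated by $V$ equals $V^M$ for some integer $M$.*

(iii) *If $G$ has finite multiplicities, then the Haar average $A_Vx=|V|^{-1}\int_Vhx\,dh$ is a compact operator.*

**Proof.** (i) The orbit $Gx$ is compact in norm.

(ii) The subgroup is open, hence closed and compact. It is covered by the increasing open sets $V^n$.

(iii) By the Peter–Weyl theorem, the indicator of $V$ is an $L^1(G)$-limit of finite sums $\chi$ of matrix coefficients of irreducible representations. The range of $\int\chi(h)h\,dh$ lies in finitely many isotypic components, so it is finite-dimensional. Thus $A_V$ is a norm limit of finite-rank operators. □

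## 3. Main Results

The first method is Algorithm 1 of [8] with $\phi_k=0$.

---

**Algorithm 1** Self-adaptive extragradient method without non-convex combination

**Step 0:** Choose $s_1\in\Sigma$, $\lambda_1>0$ and $\mu\in(0,1)$.

**Step 1:** Compute $m_k=\arg\min_{v\in\Sigma}\{\lambda_k\mathcal R(s_k,v)+\frac12\|s_k-v\|^2\}$.

**Step 2:** Choose a subgradient $\omega_k$ of $\mathcal R(s_k,\cdot)$ at $m_k$ with $s_k-\lambda_k\omega_k-m_k\in N_\Sigma(m_k)$. Put
$$\Pi_k=\{z\in\Pi:\langle s_k-\lambda_k\omega_k-m_k,z-m_k\rangle\le0\},$$
and compute $r_k=\arg\min_{v\in\Pi_k}\{\lambda_k\mathcal R(m_k,v)+\frac12\|s_k-v\|^2\}$.

**Step 3:** Set $s_{k+1}=P_\Sigma(r_k)$ and
$$\rho_k=\big(\|s_k-m_k\|^2+\|r_k-m_k\|^2\big)^{1/2},\qquad \Delta_k=\mathcal R(s_k,r_k)-\mathcal R(s_k,m_k)-\mathcal R(m_k,r_k).$$

**Step 4:** Set $\lambda_{k+1}=\min\{\lambda_k,\ \mu\rho_k^2/(2\Delta_k)\}$, omitting the second entry if $\Delta_k\le0$. Return to Step 1.

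---

The second method also reduces the step size as the path of the iterates grows longer. It needs neither a line search nor knowledge of $c$ or $G$.

---

**Algorithm 2** Damped self-adaptive extragradient method

**Steps 0–3:** As in Algorithm 1, with an additional parameter $\beta>0$.

**Step 4:** With the same convention, set
$$\lambda_{k+1}=\min\Big\{\lambda_k,\ \frac{\mu\rho_k^2}{2\Delta_k},\ \frac{\beta}{(1+\rho_1+\dots+\rho_k)^2}\Big\}.$$

---

A *run* is any sequence produced by Steps 1–3 from a point of $\Sigma$, with positive step sizes. Put $\bar\lambda=\min\{\frac14,\frac1{4c}\}$. A run is *fine* if

$$\lambda_k\le\bar\lambda\ \text{ for all }k,\qquad\sum\lambda_k=\infty,\qquad\sum\lambda_k\rho_k<\infty .$$

In every run, $\|s_k-m_k\|\le\rho_k$ and $\|s_{k+1}-m_k\|\le\rho_k$. The next estimate is standard (compare [8, Lemma 7]).

**Lemma 4.** *The inequality*

$$\|s_{k+1}-y\|^2\le\|s_k-y\|^2+2\lambda_k\mathcal R(m_k,y)-\nu\rho_k^2\qquad(y\in\Sigma) \tag{2}$$

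*holds with $\nu=\frac12$ whenever $\lambda_k\le\bar\lambda$. For both algorithms, it holds with some $\nu>0$ for all large $k$.*

**Proof.** We have $\Sigma\subset\Pi_k$ and $r_k\in\Pi_k$. The optimality of $r_k$ and the choice of $\omega_k$ give
$$\lambda_k[\mathcal R(m_k,y)-\mathcal R(m_k,r_k)]\ge\langle s_k-r_k,y-r_k\rangle,$$
$$\lambda_k[\mathcal R(s_k,r_k)-\mathcal R(s_k,m_k)]\ge\langle s_k-m_k,r_k-m_k\rangle .$$
Adding these inequalities and using $\|s_{k+1}-y\|\le\|r_k-y\|$, we obtain
$$\|s_{k+1}-y\|^2\le\|s_k-y\|^2+2\lambda_k\mathcal R(m_k,y)+2\lambda_k\Delta_k-\rho_k^2 .$$
Since $\Delta_k\le c\rho_k^2$, the first assertion follows.

In both algorithms $\lambda_k$ is nonincreasing. If its limit is zero, the first assertion applies. Otherwise, we use $2\lambda_k\Delta_k\le\mu(\lambda_k/\lambda_{k+1})\rho_k^2$ and $\lambda_k/\lambda_{k+1}\to1$. □

For $z\in S$, pseudomonotonicity gives $\mathcal R(m_k,z)\le0$. Hence, if (2) holds for $k\ge k_0$, then

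$$\|s_k-z\|\text{ is nonincreasing for }k\ge k_0,\qquad \nu\sum_{k\ge k_0}\rho_k^2\le\|s_{k_0}-z\|^2. \tag{3}$$

**Lemma 5.** (i) *Algorithm 1 converges weakly to a point of $S$.*

(ii) *Assume ($\mathcal R$5). Either Algorithm 2 converges strongly to a point of $S$, or a tail of its sequence is a fine run.*

(iii) *If a fine run converges weakly, its limit lies in $S$. Under ($\mathcal R$5) and ($\mathcal R$6), every fine run converges weakly.*

**Proof.** (i) We have $\lambda_k\ge\min\{\lambda_1,\mu/(2c)\}$. By (3), $\{s_k\}$ is bounded and $\rho_k\to0$. So (2) gives $\liminf\mathcal R(m_k,y)\ge0$ for every $y\in\Sigma$. By ($\mathcal R$3), all weak cluster points lie in $S$, and Lemma 1 applies.

(ii) If $\lim\lambda_k>0$, then $\sum\rho_k<\infty$ by Step 4. The sequence is then Cauchy, and its limit lies in $S$ as in (i).

Suppose that $\lambda_k\to0$. The second entry in Step 4 is at least $\mu/(2c)$, so $\sigma_k=1+\rho_1+\dots+\rho_k\to\infty$. Taking $y=s_k$ in (2) and using ($\mathcal R$5) gives $\frac12\rho_k^2\le2L\lambda_k\rho_k$ for large $k$, that is,
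$$\rho_k\le4L\lambda_k. \tag{4}$$
Thus $\sum\lambda_k=\infty$. Since $\{\rho_k\}$ is bounded, there is $C$ with
$$\lambda_k\rho_k\le\beta\rho_k\sigma_{k-1}^{-2}\le C(\sigma_{k-1}^{-1}-\sigma_k^{-1})\qquad(k\ge2).$$
The right-hand side is summable.

(iii) By (2), the partial sums of $\sum\lambda_k\mathcal R(m_k,y)$ are bounded below. Hence $\limsup\mathcal R(m_k,y)\ge0$, and ($\mathcal R$3) gives the first assertion.

For the second, fix $z\in S$ and put $b_k=-\mathcal R(s_k,z)\ge0$. By (2), ($\mathcal R$5) and $\sum\lambda_k\rho_k<\infty$, we have $\sum\lambda_kb_k<\infty$. Inequality (4) holds for fine runs by the same proof, and it gives $|b_{k+1}-b_k|\le8L^2\lambda_k$. So $b_k\to0$ by Lemma 2. Every weak cluster point $x$ therefore satisfies $\mathcal R(x,z)\ge0$, and hence $\mathcal R(x,z)=0$. Now apply ($\mathcal R$6) and Lemma 1. □

We first treat Algorithm 1. The group need not be compact here.

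**Theorem 1.** *Let problem (1) be $G$-invariant and satisfy ($\mathcal R$1)–($\mathcal R$4). Suppose that the union of those subspaces $\Pi^K$ that are finite-dimensional, where $K$ ranges over the subgroups of $G$, is dense in $\Pi$. Then Algorithm 1 converges strongly to a point of $S$.*

**Proof.** Let $K$ be a subgroup and let $Q$ be the orthogonal projection onto $\Pi^K$. For $x\in\Sigma$, let $z\in\Sigma$ be the point of least norm in the closed convex hull of $Kx$. This point is fixed by $K$, and $Q$ is constant on the hull. Hence $z=Qx$.

By invariance, $\mathcal R(z,gx)=\mathcal R(z,x)$ for all $g\in K$. Since $\mathcal R(z,\cdot)$ is convex and lower semicontinuous, $0=\mathcal R(z,z)\le\mathcal R(z,x)$. Pseudomonotonicity now gives $\mathcal R(x,Qx)\le0$.

Taking $y=Qm_k$ in (2), we obtain
$$\operatorname{dist}(s_{k+1},\Pi^K)^2\le\|s_k-Qm_k\|^2\le\operatorname{dist}(s_k,\Pi^K)^2+\rho_k^2\qquad(k\ge k_0),$$
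where $k_0$ does not depend on $K$.

Given $\varepsilon>0$, choose $j\ge k_0$ with $\sum_{k\ge j}\rho_k^2<\varepsilon^2$. Then choose a finite-dimensional $\Pi^K$ within distance $\varepsilon$ of $s_j$. All later iterates lie within $2\varepsilon$ of $\Pi^K$. The bounded sequence $\{s_k\}$ is therefore totally bounded, and Lemma 5(i) completes the proof. □

Theorem 1 does not apply to the rotations of the circle acting on $L^2$, because there the only finite-dimensional fixed subspace consists of the constants. To reach all compact groups, we compare different runs with one another. Until the end of the proof of Theorem 2, we assume ($\mathcal R$5). Given $R>0$, let $L$ be the constant in ($\mathcal R$5) for $\Sigma_{2R}$.

**Definition 2.** A sequence $X=(X_i)_{i\ge0}$ in $\Sigma_R$ is an *$\varepsilon$-track* if there are $\eta_i>0$ with $\sum\eta_i\le\varepsilon^2/2$ such that, for all $i$ and all $y\in\Sigma_R$,
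$$\min\{\mathcal R(X_i,y),\mathcal R(X_{i+1},y)\}\le\eta_i\quad\Longrightarrow\quad\|X_{i+1}-y\|^2\le\|X_i-y\|^2+\eta_i .$$

Tails of $\varepsilon$-tracks are $\varepsilon$-tracks. So are their images under the symmetries of the problem.

**Lemma 6.** *Suppose that $S\cap\Sigma_{R/3}\ne\emptyset$. A fine run starting in $\Sigma_{R/3}$ is an $\varepsilon$-track if $8L\sum\lambda_k\rho_k<\varepsilon^2$. Every point of $\Sigma_{R/3}$ is the starting point of such a run.*

**Proof.** By (3), a run from $\Sigma_{R/3}$ with $\lambda_k\le\bar\lambda$ satisfies $\|s_k\|\le R$ and $\sum\rho_k^2\le R^2$. In particular, $\|m_k\|\le2R$.

Choose $\eta_k>4L\lambda_k\rho_k$ with $\sum\eta_k\le\varepsilon^2/2$. The hypothesis in Definition 2 gives $\mathcal R(m_k,y)\le\eta_k+L\rho_k$. Hence $2\lambda_k\mathcal R(m_k,y)\le\eta_k$, and (2) gives the conclusion.

For the last assertion, take $\lambda_k=\theta/k$ with $\theta$ small and use the Cauchy–Schwarz inequality. □

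**Definition 3.** A *$d$-coupling* of two sequences $X,X'$ is an infinite path of index pairs $(i,j)$ with the following properties. It starts at the pair of initial indices, each step raises exactly one index by one, both indices are unbounded, and $\|X_i-X'_j\|\le d$ at every point of the path.

**Lemma 7.** (i) *If a $d$-coupling of $X,X'$ passes through $(i,j)$ and a $d'$-coupling of $X',X''$ passes through $(j,k)$, then some $(d+d')$-coupling of $X,X''$ passes through $(i,k)$.*

(ii) *Let $X,X'$ be $\varepsilon$-tracks and let $d\ge\|X_0-X'_0\|+\varepsilon$. Either they have a $d$-coupling, or one of them is **trapped**: it converges weakly, and all its late terms lie within $d$ of a single term of the other.*

(iii) *Let $X,X'$ be $\varepsilon$-tracks. If two $d$-couplings pass through $(i,j_1)$ and $(i,j_2)$ respectively, then $\|X_i-X'_j\|\le d+\varepsilon$ for all $j$ between $j_1$ and $j_2$.*

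**Proof.** (i) For each $j$, let $I_j$ and $K_j$ be the finite intervals of indices paired with $j$ by the two couplings. The last corner of the rectangle $I_j\times K_j$ is the first corner of $I_{j+1}\times K_{j+1}$. Cross these rectangles by monotone paths, passing through the prescribed point.

(ii) At $(i,j)$, call the first index *free* if $\mathcal R(X_i,X'_j)\le\eta_i$, and the second free if $\mathcal R(X'_j,X_i)\le\eta'_j$. By pseudomonotonicity, at least one is free. Starting at $(0,0)$, always raise a free index. If both are free, raise the smaller one, and break ties arbitrarily. Along this path,
$$\|X_i-X'_j\|^2\le\|X_0-X'_0\|^2+\varepsilon^2\le d^2 .$$

Suppose that one index is eventually constant, say the second, with value $j$. Put $w=X'_j$. Then $\mathcal R(w,X_i)>\eta'_j$ for all large $i$. Fix $\theta\in(0,1)$ with $2RL\theta\le\eta'_j$. For $y\in\Sigma_R$, the point $w_y=w+\theta(y-w)$ satisfies $\mathcal R(w_y,X_i)\ge0$ for these $i$, and hence $\mathcal R(X_i,w_y)\le0$.

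By Definition 2, $\|X_i-w_y\|^2$ converges. Subtracting the case $y=w$ shows that $\langle X_i,y-w\rangle$ converges for each $y\in\Sigma_R$. If $q_1,q_2\in\Sigma_R$ are weak cluster points of $X$, the choices $y=q_1$ and $y=q_2$ give $q_1=q_2$. Thus $X$ is trapped.

(iii) Let $j_1\le j\le j_2$. Each coupling has exactly one point with coordinate sum $N$. Denote the second coordinates of these points by $\gamma_1(N)$ and $\gamma_2(N)$. For $N=i+j$ we have
$$\gamma_1(N)\le j\le\gamma_2(N). \tag{5}$$
If both inequalities are strict, then $i,j\ge1$. In that case, move to $(i-1,j)$ if $\mathcal R(X_i,X'_j)\le0$. Otherwise $\mathcal R(X'_j,X_i)\le0$, and we move to $(i,j-1)$.

The new point again satisfies (5), with $N-1$ in place of $N$. By Definition 2, the squared distance has dropped by at most $\eta_{i-1}$ or $\eta'_{j-1}$, respectively. After finitely many moves we reach one of the two couplings. So the original squared distance is at most $d^2+\varepsilon^2$. □

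**Theorem 2.** *Let $G$ be compact with finite multiplicities, and let problem (1) be $G$-invariant and satisfy ($\mathcal R$1)–($\mathcal R$5). Let $\{s_k\}$ be generated by Algorithm 2, or be any run with $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. If $\{s_k\}$ converges weakly, then it converges strongly to a point of $S$. If ($\mathcal R$6) also holds, then $\{s_k\}$ always converges strongly to a point of $S$.*

**Proof.** A run with $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$ has a fine tail, by (3) and the Cauchy–Schwarz inequality. In view of Lemma 5, it suffices to consider a fine run $Z=(Z_t)_{t\ge0}$ with $Z_t\rightharpoonup p\in S$.

Put $u_t=Z_t-p$. By (3), $\|u_t\|$ decreases to a limit $\ell$. Suppose that $\ell>0$, and set
$$R=3\sup_t\|Z_t\|,\qquad\kappa=\frac{\ell^4}{192R^2},\qquad\varepsilon=\frac{\kappa}{100R}.$$
Then $\ell\le R$, $\kappa\le\ell^2/192$ and $\varepsilon\le\ell/100$.

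We now discard finitely many terms, keeping these constants. By Lemmas 3(i) and 6, we may assume that $Z$ is an $\varepsilon$-track and that, for all $t$ and all $g\in G$,
$$\|Z_{t+1}-Z_t\|\le\varepsilon,\qquad\|u_t\|^2\le\ell^2+\tfrac\kappa2,\qquad|\langle u_t,gp\rangle|\le\tfrac\kappa2 .$$
Next choose $t_0$ with $|\langle u_{t_0},gu_0\rangle|\le\kappa/2$ for all $g$. Let $Z^+=(Z_j)_{j\ge t_0}$, with its original indices.

For each $g\in G$, Lemma 6 provides a fine run $Y^g$ that is an $\varepsilon$-track and starts at
$$Y^g_0=\tfrac12(Z_{t_0}+gZ_0).$$
Put $d_g=\frac12\|Z_{t_0}-gZ_0\|$.

**Step 1. A correlation estimate.** We claim that, for $z\in\{p,gp\}$, all $i$, and all $w\in\Pi$ with $\|w\|\ge\ell$,
$$\|Y^g_i-z-w\|\le d_g+35\varepsilon\quad\Longrightarrow\quad\langle Y^g_i-z,w\rangle\ge\kappa. \tag{6}$$

For $z\in S$, let $\Phi(z)=\lim_i\|Y^g_i-z\|^2=\inf_i\|Y^g_i-z\|^2$. Put $b=\frac12\|p-gp\|\le R$. Each of $d_g^2$, $\|Y_0^g-p\|^2$ and $\|Y^g_0-gp\|^2$ has the form $\frac14\|\pm(p-gp)+u_{t_0}\pm gu_0\|^2$. Expanding the square shows that each is at most
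$$\alpha=b^2+\tfrac12\ell^2+\tfrac32\kappa .$$
In particular, $\Phi(p)\le\alpha$ and $\Phi(gp)\le\alpha$.

By the parallelogram law, $\sigma=\lim_i\|Y^g_i-\frac12(p+gp)\|$ exists, and $\Phi(p)+\Phi(gp)=2\sigma^2+2b^2$. By the triangle inequality, $\Phi(z)\ge b^2-2b\sigma$ for $z\in\{p,gp\}$. These two facts give
$$\alpha-\Phi(z)\le\min\big\{\ell^2+3\kappa-2\sigma^2,\ \ \tfrac12\ell^2+\tfrac32\kappa+2R\sigma\big\}\le\ell^2-3\kappa .$$
For the last inequality, use the first entry if $\sigma\ge\ell^2/(8R)$, and the second otherwise.

Since $d_g\le R$, the choice of $\varepsilon$ gives $(d_g+35\varepsilon)^2\le d_g^2+\kappa$. Therefore
$$(d_g+35\varepsilon)^2\le\Phi(z)+\ell^2-2\kappa\qquad(z\in\{p,gp\}). \tag{7}$$
Now (6) follows by expanding $\|Y_i^g-z-w\|^2$.

**Step 2. Existence of couplings.** Let
$$V=\{h\in G:\|hZ_0-Z_0\|<\varepsilon,\ \|hp-p\|<\varepsilon\}.$$
This is a symmetric open neighborhood of $I$. We apply Lemma 7(ii) three times, and each time we exclude trapping.

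(a) *For $h\in V$, the tracks $Z,hZ$ have a $2\varepsilon$-coupling.* Otherwise a tail of $Z$ lies in a closed ball of radius $2\varepsilon$. This ball contains $p$, so $\ell\le4\varepsilon$, which is false.

(b) *The track $Y^g$ has a $(d_g+\varepsilon)$-coupling $\Gamma_g$ with $Z^+$ and a $(d_g+\varepsilon)$-coupling $\Gamma'_g$ with $gZ$.* Let $X$ be $Z^+$ or $gZ$, and let $z$ be its weak limit. If $X$ were trapped by a term $Y_i^g$, then (6) would give $\langle Y^g_i-z,X_t-z\rangle\ge\kappa$ for all large $t$. This contradicts $X_t\rightharpoonup z$.

If $Y^g$ were trapped by a term $X_t$, its weak limit $q$ would lie in $S$ by Lemma 5(iii). By (3) and the invariance of $S$, we have $\|X_t-q\|^2\ge\|z-q\|^2+\ell^2$. Hence
$$\lim_i\|Y^g_i-X_t\|^2=\Phi(q)+\|X_t-q\|^2\ge\Phi(z)+\ell^2,$$
which contradicts (7). We fix $\Gamma_g$ and $\Gamma'_g$ for every $g$.

(c) *If $\|Y_0^g-Y_0^{g'}\|\le8\varepsilon$, then $Y^g,Y^{g'}$ have a $9\varepsilon$-coupling.* Otherwise a tail of one of them, say $Y^g$, lies within $9\varepsilon$ of a point $y$. Applying (6) along $\Gamma_g$ gives $\langle y-p,u_j\rangle\ge\kappa-9R\varepsilon>0$ for all large $j$. This contradicts $u_j\rightharpoonup0$.

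**Step 3. Small symmetries produce large shifts of time.** We introduce two symmetric relations on the indices of $Z$.

- The indices $t,t'$ are *near* if there is $v$ with $\|v\|\le2R$ and $\langle v,u_j\rangle\ge\kappa$ for all $j$ between $t$ and $t'$, inclusive.
- The indices $t,t'$ are *linked* if, for some $h\in V$, a $2\varepsilon$-coupling of $Z,hZ$ passes through $(t,t')$.

The second relation is symmetric because $V=V^{-1}$. For linked indices and the corresponding $h$,
$$\|h^{-1}u_t-u_{t'}\|\le3\varepsilon. \tag{8}$$

Let $n(t)$ be the least index greater than $t$ that is not near $t$. It is finite: since $u_j\rightharpoonup0$, Mazur's lemma gives a convex combination of $u_t,u_{t+1},\dots$ of norm less than $\kappa/(2R)$. The function $n$ is nondecreasing, and every index near $t$ is less than $n(t)$.

Let $f(t)$ be the largest index linked to $t$. It is finite by Lemma 3(i), because (8) implies $\langle h^{-1}u_t,u_{t'}\rangle\ge\ell^2/2$. The function $f$ is nondecreasing, because couplings are monotone and unbounded in both indices. The coupling $(0,0),(0,1),(1,1),(1,2),\dots$ of $Z$ with itself shows that $f(t)\ge t+1$.

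Writing $f^k$ for the $k$-th iterate of $f$, we claim that there is $T_0$ with
$$n(t)\le f^3(t)\qquad(t\ge T_0). \tag{9}$$
Suppose that $f^3(t)<n(t)$, and let $v$ witness that $t$ and $f^3(t)$ are near. Put $\tau=f(t)+1$. Every $t'$ linked to $\tau$ satisfies $t'\le f(\tau)\le f^3(t)$. It also satisfies $t'>t$, since otherwise $\tau\le f(t')\le f(t)$. By Step 2(a) and (8),
$$\langle v,h^{-1}u_\tau\rangle\ge\kappa-6R\varepsilon\ge\kappa/2\qquad\text{for every }h\in V.$$
Averaging over $V$ gives $\|A_Vu_\tau\|\ge\kappa/(4R)$. By Lemma 3(iii), this is impossible for large $t$, which proves (9).

Define $T_k=f^k(T_0)$ and $H(t)=\min\{k:T_k\ge t\}$. By (9) and the monotonicity of $f$ and $n$,
$$\begin{aligned}|H(t)-H(t')|&\le1&&\text{if }t,t'\text{ are linked},\\ |H(t)-H(t')|&\le3&&\text{if }t,t'\text{ are near},\\ H(f^8(t))&\ge H(t)+7&&\text{if }t>T_0.\end{aligned}\tag{10}$$
The last line holds because $t>T_{H(t)-1}$.

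**Step 4. Moving through the group.** Call a triple $(g,j,t)$ *admissible* if $(i,j)\in\Gamma_g$ and $(i,t)\in\Gamma'_g$ for some $i$. We prove the following transfer rule.

> If $(g,j,t)$ is admissible, $h\in G$, and a $16\varepsilon$-coupling of $Z,hZ$ passes through $(t,t^*)$, then there is an admissible triple $(gh,j',t')$ with $j'$ near $j$ and $t'$ near $t^*$.

Let $i$ be as in the definition of admissibility. Since $\|Z_0-hZ_0\|\le16\varepsilon$, we have $\|Y_0^{gh}-Y_0^g\|\le8\varepsilon$ and $d_g\le d_{gh}+8\varepsilon$. By Step 2(c), a $9\varepsilon$-coupling of $Y^{gh},Y^g$ passes through $(i',i)$ for some $i'$. Choose $j',t'$ with $(i',j')\in\Gamma_{gh}$ and $(i',t')\in\Gamma'_{gh}$.

Lemma 7(i) now gives two further couplings.

- Composing along $Y^{gh},Y^g,Z^+$ gives a $(d_{gh}+18\varepsilon)$-coupling through $(i',j)$.
- Composing along $Y^{gh},Y^g,gZ,ghZ$ gives a $(d_{gh}+34\varepsilon)$-coupling through $(i',t^*)$.

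Compare them with $\Gamma_{gh}$ and $\Gamma'_{gh}$ by Lemma 7(iii). The point $y=Y^{gh}_{i'}$ lies within $d_{gh}+35\varepsilon$ of $Z_k$ for all $k$ between $j$ and $j'$. It lies within the same distance of $ghZ_k$ for all $k$ between $t^*$ and $t'$. By (6), the vectors $y-p$ and $(gh)^{-1}y-p$ witness the two nearness assertions.

**Step 5. The contradiction.** Call $H(t)-H(j)$ the *lead* of an admissible triple $(g,j,t)$.

We first show that *triples with $g=I$ have arbitrarily large lead.* Start from an admissible triple $(I,j,t)$ with $t>T_0$. Composing eight suitably translated $2\varepsilon$-couplings gives an element $h\in V^8$ and a $16\varepsilon$-coupling of $Z,hZ$ through $(t,f^8(t))$. By Step 4 and (10), we obtain an admissible triple with
$$H(t')\ge H(t)+4,\qquad H(j')\le H(j)+3 .$$
The lead has increased by at least one, and $t'>T_0$. We may therefore repeat this operation as often as we wish.

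The group element always stays in the subgroup generated by $V$. By Lemma 3(ii), we can return to $I$ by $M$ right multiplications by elements of $V$, where $M$ is fixed. For each multiplication we use Steps 2(a) and 4. By (10), each lowers the lead by at most $1+3+3=7$. The total loss is at most $7M$, so the leads at $g=I$ are unbounded.

We now show that *every admissible triple $(I,j,t)$ has lead at most $3$.* We may assume $t>j$. Let $(i,j)\in\Gamma_I$ and $(i,t)\in\Gamma'_I$. These paths start at $(0,t_0)$ and $(0,0)$, respectively. Let $\gamma(N)$ and $\gamma'(N)$ be the second coordinates of their points with coordinate sum $N$. Then
$$\gamma(t_0)=t_0\ge\gamma'(t_0),\qquad\gamma(i+j)=j\le\gamma'(i+j).$$
The difference $\gamma-\gamma'$ changes by at most one per step, so the paths meet at some $N\in[t_0,i+j]$.

Following $\Gamma'_I$ up to the meeting point and $\Gamma_I$ afterwards gives a $(d_I+\varepsilon)$-coupling of $Y^I,Z$ through $(i,j)$. Comparing it with $\Gamma'_I$ by Lemma 7(iii) and (6) shows that $j$ and $t$ are near. By (10), the lead is at most $3$.

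These two conclusions are incompatible. Hence $\ell=0$. □

We next show that the multiplicity condition is necessary.

**Theorem 3.** *Let $G$ be compact, and suppose that some irreducible representation occurs in $\Pi$ with infinite multiplicity. For every $\Lambda>0$ there are a $G$-invariant problem satisfying ($\mathcal R$1)–($\mathcal R$6), with $S=\{0\}$, and a point $s_1\in\Sigma$ such that every run from $s_1$ with $\lambda_k\le\Lambda$ satisfies $\|s_k\|^2\ge\frac12$ for all $k$.*

**Proof.** The space $\Pi$ contains an invariant copy of $\ell^2(\mathbb N;E)$, where $E\neq\{0\}$ is finite-dimensional and $G$ acts coordinatewise. Let $\Sigma$ be the closed ball of radius $2$ in this subspace.

Let $W$ be the right shift, and put $J=\frac12(W-W^*)$ and $A=\frac12(W+W^*)$. These operators commute with $G$ and have norm at most one. If $Px=x_1$ denotes the first coordinate, then
$$\langle Jx,x\rangle=0,\qquad\langle Ax,Jx\rangle=\tfrac14\big(\|Wx\|^2-\|W^*x\|^2\big)=\tfrac14\|Px\|^2.$$
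Define two invariant bounded quadratic forms by
$$\varphi(x)=\sum_{j\ge0}4^{-j-1}\|PJ^jx\|^2,\qquad\psi(x)=\sum_{j\ge0}4^{-j-1}\langle AJ^jx,J^jx\rangle .$$
Then
$$\langle\nabla\psi(x),Jx\rangle=\tfrac12\varphi(x). \tag{11}$$

Write $\varphi(x)=\langle Bx,x\rangle$, where $B$ is self-adjoint, positive and compact. The vector $PJ^jx$ equals $(-\frac12)^jx_{j+1}$ plus a combination of earlier coordinates. Hence $\varphi(x)>0$ for $x\ne0$.

For $\theta\in(0,1]$, set
$$D(x)=Jx+\theta\varphi(x)Bx,\qquad F(x)=\theta\varphi(x)D(x),\qquad\mathcal R(x,y)=\langle F(P_\Sigma x),y-x\rangle .$$
The map $D$ is monotone, being the sum of $J$ and the gradient of the convex function $\theta\varphi^2/4$. Since $D(0)=0$ and $\varphi>0$ away from $0$, condition ($\mathcal R$1) holds. The map $F\circ P_\Sigma$ is bounded and Lipschitz, which gives ($\mathcal R$2), ($\mathcal R$4) and ($\mathcal R$5).

On $\Sigma\times\Sigma$ we have
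$$\mathcal R(x,y)=\theta\varphi(x)\big[\langle Jx,y\rangle+\theta\varphi(x)\langle Bx,y-x\rangle\big].$$
This is sequentially weakly continuous in $x$, so ($\mathcal R$3) holds. Finally, $\mathcal R(x,0)=-\theta^2\varphi(x)^3$, which gives $S=\{0\}$ and ($\mathcal R$6).

Take $s_1\in\Sigma$ with $\|s_1\|=1$. All constants below depend only on $\Lambda$. Suppose that $\|s_k\|^2\le\frac32$. For small $\theta$, the constraints in Steps 1–3 are inactive, so
$$m_k=s_k-\lambda_kF(s_k),\qquad s_{k+1}=s_k-b_kD(m_k),\qquad b_k=\lambda_k\theta\varphi(m_k)\ge0 .$$
Put $\varphi_k=\varphi(s_k)$. We have $m_k-s_k=O(\theta\varphi_k)$. Hence $\varphi(m_k)=O(\varphi_k)$, $b_k=O(\theta\varphi_k)$, and
$$s_{k+1}=s_k-b_kJs_k+O(\theta b_k\varphi_k).$$
By the skew-symmetry of $J$ and by (11),
$$\|s_{k+1}\|^2-\|s_k\|^2=O(\theta b_k\varphi_k),\qquad\psi(s_k)-\psi(s_{k+1})=\big(\tfrac12+O(\theta)\big)b_k\varphi_k .$$
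For small $\theta$, it follows that
$$\big|\|s_{k+1}\|^2-\|s_k\|^2\big|\le C\theta\,[\psi(s_k)-\psi(s_{k+1})].$$
The right-hand side telescopes, and $|\psi|\le\frac43$ on $\Sigma$. If also $\frac83C\theta\le\frac12$, induction gives $\frac12\le\|s_k\|^2\le\frac32$ for all $k$. □

In particular, taking $G=\{I,-I\}$ shows that oddness does not guarantee strong convergence of either algorithm in infinite dimensions. Combining the three theorems gives the announced criteria.

**Corollary 1.** *For a compact group $G$ of linear isometries of $\Pi$, the following are equivalent.*

(a) *$G$ has finite multiplicities.*

(b) *Algorithm 2 converges strongly, for all initial data, on every solvable $G$-invariant problem satisfying ($\mathcal R$1)–($\mathcal R$6).*

*If $G$ is totally disconnected, these statements are also equivalent to the following one.*

(c) *Algorithm 1 converges strongly, for all initial data, on every solvable $G$-invariant problem satisfying ($\mathcal R$1)–($\mathcal R$4).*

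**Proof.** Theorem 2 shows that (a) implies (b). Theorem 3 with $\Lambda=\lambda_1$, together with Lemma 5, shows that each of (b) and (c) implies (a).

Now assume (a), and let $G$ be totally disconnected. Its open normal subgroups $K$ form a neighborhood base at $I$ [21]. Each $\Pi^K$ is a representation of the finite group $G/K$ with finite multiplicities, so it is finite-dimensional. Moreover, $\operatorname{dist}(x,\Pi^K)\le\sup_{g\in K}\|gx-x\|$, so these subspaces have dense union. Theorem 1 gives (c). □

## 4. Applications

Let $F:\Pi\to\Pi$ and put $\mathcal R(x,y)=\langle F(x),y-x\rangle$. Then (1) is the variational inequality for $F$ on $\Sigma$, and Steps 1–3 become
$$m_k=P_\Sigma\big(s_k-\lambda_kF(s_k)\big),\qquad r_k=P_{\Pi_k}\big(s_k-\lambda_kF(m_k)\big),\qquad s_{k+1}=P_\Sigma(r_k).$$

**Assumption 1.** The variational inequality has a solution. The operator $F$ is Lipschitz on $\Pi$ and pseudomonotone on $\Sigma$. For each $y\in\Sigma$, the function $x\mapsto\langle F(x),y-x\rangle$ is sequentially weakly upper semicontinuous on $\Sigma$.

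This assumption implies ($\mathcal R$1)–($\mathcal R$5).

**Corollary 2** (periodic and spherical problems)**.** *Let $\Pi=L^2(\mathbb T^n;\mathbb R^d)$ with the group of translations, or $\Pi=L^2(\mathbb S^n;\mathbb R^d)$ with the group of rotations. Suppose that the group preserves $\Sigma$ and commutes with $F$. Under Assumption 1 and ($\mathcal R$6), Algorithm 2 converges in $L^2$ to a solution from every $s_1\in\Sigma$.*

**Proof.** In both cases the group $G$ is compact, and $\Pi$ is a subrepresentation of $d$ copies of $L^2(G)$. It has finite multiplicities by the Peter–Weyl theorem, so Theorem 2 applies. □

The next result covers equilibrium models in which the labels of the agents do not matter. It uses the undamped step size rule and does not need ($\mathcal R$6).

**Corollary 3** (interchangeable agents)**.** *Let $\Pi=L^2([0,1];\mathbb R^d)$ with the group of invertible measure-preserving transformations of $[0,1]$, or $\Pi=\ell^2(\mathbb N;\mathbb R^d)$ with the group of finitely supported permutations. On every solvable invariant problem satisfying ($\mathcal R$1)–($\mathcal R$4), Algorithm 1 converges strongly to a solution. In particular, this holds for invariant variational inequalities satisfying Assumption 1.*

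**Proof.** In the first case, consider the subgroup that preserves each dyadic interval of length $2^{-n}$. Its fixed vectors are the functions that are constant on these intervals. In the second case, consider the subgroup that fixes each of $1,\dots,n$. Its fixed vectors are the sequences supported in $\{1,\dots,n\}$. In both cases these subspaces are finite-dimensional and have dense union, so Theorem 1 applies. □

## 5. Illustration

We show by an exact example that the compactness argument for monotone flows does not extend to the setting of Theorem 2.

**Example 1.** Regard $\mathbb C^2$ as a real Hilbert space, with the circle action $g_t(z,w)=(e^{it}z,e^{3it}w)$. Let $\delta=\frac16$ and $\Sigma=\{|z|\le1,\ |w|\le\delta\}$. Define
$$J(z,w)=(iz,3iw),\qquad U(z,w)=\big(2\delta^2z,\ w-\delta z^3/|z|\big),\qquad F=J+\theta U,$$
where $z^3/|z|$ is set to $0$ at $z=0$. The map $F$ is continuously differentiable and commutes with every $g_t$.

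Let $x=(z,w)\in\Sigma$, and let $v=(\zeta,\xi)\ne0$ be orthogonal to $Jx$. Then $|\operatorname{Im}(\bar z\zeta)|\le3\delta|\xi|$. The derivative of $\delta z^3/|z|$ in the direction $\zeta$ therefore has modulus at most $2\delta|\zeta|+9\delta^2|\xi|$. Consequently,
$$\langle U'(x)v,v\rangle\ge2\delta^2|\zeta|^2-2\delta|\zeta||\xi|+\tfrac34|\xi|^2>0 .$$

By compactness, for small $\theta>0$ we have $\langle F'(x)v,v\rangle>0$ whenever $x\in\Sigma$, $\|v\|=1$ and $\langle F(x),v\rangle=0$. Thus, along any segment in $\Sigma$, the function $\tau\mapsto\langle F(x+\tau v),v\rangle$ has positive derivative at each of its zeros. It follows that $F$ is strictly pseudomonotone on $\Sigma$ (compare [24]).

At $x=(1,\delta/2)$, however,
$$\langle F(x)-F(g_tx),\,x-g_tx\rangle=\theta\delta^2\Big(2|1-e^{it}|^2-\tfrac14|1-e^{3it}|^2\Big)=-\tfrac14\theta\delta^2t^2+O(t^4).$$
For small $t\neq0$, the trajectory of $\dot x=-F(x)$ from this point initially moves away from its own image under $g_t$. Multiplying $F$ by a positive invariant function does not change this sign.

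## 6. Conclusions

For solvable problems satisfying ($\mathcal R$1)–($\mathcal R$6), a compact symmetry group forces strong convergence of the damped method exactly when it has finite multiplicities. Under ($\mathcal R$1)–($\mathcal R$4) alone, the same criterion holds for the undamped method when the group is totally disconnected, and invariance under relabelling of agents is also sufficient. In these cases the non-convex combination is not needed for convergence in norm, although without it the limit need not be the solution of least norm.

Two questions remain open. We have not proved that finite multiplicities suffice for the undamped method for every compact group, even for the circle. Also, the example in Theorem 3 is weakly continuous in the first variable but not jointly, so it does not settle necessity under the stronger continuity hypothesis of [8].
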